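\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Renewal statistics of spikes in a noiseless map-based neuron model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interspike intervals of the noiseless Shilnikov--Rulkov map are studied for $e-2<\alpha<e$, as the rate $\mu$ of the slow variable tends to zero. We locate the exponentially thin window between subthreshold oscillations and tonic spiking. Inside it, for a hyperpolarized initial state with a density, the firing cycles converge in law to a renewal process. The limit is taken along sequences on which an exponent $p\in(0,1)$ and two phase parameters converge. The gaps of the process are hitting times of an explicit circle diffeomorphism. For one open set of the phases the limiting histogram has finitely many humps. For another, firing stops forever after an asymptotically geometric number of spikes.
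\end{abstract}

\section{Introduction}

A neuron that oscillates just below its threshold may fire on some cycles and skip others. The histogram of its interspike intervals (ISIs) then has humps near multiples of the period. Such histograms are usually attributed to noise. For the stochastic FitzHugh--Nagumo equations, the number of skipped cycles is known to have an asymptotically geometric tail~\cite{BL}.

Shilnikov and Rulkov~\cite{SR} obtained subthreshold oscillations by modifying the two-dimensional map of~\cite{R}, and computed multi-hump histograms for it under Gaussian noise. They also reported sporadic spikes without noise in a thin parameter interval, which they attributed to tangles of slow manifolds and a conjectured horseshoe; see also~\cite{SR03,MS}. A horseshoe tells which spike sequences are possible, but not how likely they are. This suggests a question joining the two parts of~\cite{SR}: \emph{what is the ISI histogram of the map when the noise is switched off?}

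Rigorous work on canards in maps has addressed bifurcation delay~\cite{F,FS,EJ}, slow manifolds near non-hyperbolic points~\cite{JK}, and canard thresholds of numerical schemes~\cite{EKPS,Lu}. The parabolic piece of the present map is an Euler scheme for a fold, whose canard parameter was found to leading order from a modified equation in~\cite{EG}. Spike statistics of other deterministic models have been studied through one-dimensional maps~\cite{Me,MSi}. We know of no earlier limit law for the spike train of the map of~\cite{SR}.

In this paper we derive such a law as $\mu\to0$. We assume $e-2<\alpha<e$, which covers the values used in~\cite{SR}, and we start from hyperpolarized states. Write the injected current as
\begin{equation}\label{sigma}
\sigma=\frac{1-\alpha}{2}-\frac{\mu}{4}-\nu e^{-1/\mu},\qquad |\nu|\le1,
\end{equation}
and put $L=\log(1/\mu)$. Firing and silent cycles coexist in a window whose ends are asymptotically $\nu=\mu/4$ and $\nu=(eL)^{-2}$ (Theorem~\ref{window}). Let $\nu=\mu^{p+o(1)}$ with $0<p<1$, let the initial state have a density, and let two explicit phase parameters converge. Then the firing cycles converge in law to a renewal process, in which a spike is followed by a spike on the next cycle with probability exactly $p$ (Theorem~\ref{renewal}). The histogram can have finitely many humps, in contrast to the noisy case, and firing can also stop forever (Theorem~\ref{hist}). The Appendix shows that, at the parameters used in~\cite{SR} to illustrate sporadic spiking, an exact orbit in $x\ge-3$ can switch from subthreshold oscillations to full-size spikes at most once.

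Several ideas are borrowed. An exact invariant parabola organizes the analysis of the Kahan scheme in~\cite{EKPS}. The effect of a non-invertible fast map on the delay, and its link with special functions, appear in~\cite{F}. Canard returns are reduced to circle maps in~\cite{GWY}. Our phase resembles the pseudo-phase of separatrix crossing theory~\cite{NV}, and its randomization is an instance of the method of arbitrary functions of Poincar\'e and Hopf~\cite{H}.

\section{Map-based model near the firing threshold}

With the constant input $\beta$ absorbed into $y$, the model of~\cite{SR} is
\[
\bar x=\begin{cases}
-\alpha^2/4-\alpha+y,& x<-1-\alpha/2,\\
\alpha x+(x+1)^2+y,& -1-\alpha/2\le x\le0,\\
y+1,& 0<x<y+1,\\
-1,& x>0,\ x\ge y+1,
\end{cases}
\qquad \bar y=y-\mu(x+1-\sigma).
\]
The condition $x>0$ in the last line removes an overlap of the cases for $y\le-1$. A step that uses this line is called a \emph{spike}, or a reset.

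Put $U=1+\alpha/2$, $u=x+U$, $w=y+1-\alpha/2-\alpha^2/4$ and $u_\pm=\max(\pm u,0)$. Then
\[
\bar u=g(u,w),\qquad \bar w=w-\mu(u-u_*),\qquad u_*=\tfrac12-\tfrac\mu4-\nu e^{-1/\mu}.
\]
Here $g=\alpha/2$ if $u>U$ and $u\ge w+U^2$, and $g=w+\min(u_+,U)^2$ otherwise. States with $u<0$ and $w<0$ are called \emph{hyperpolarized}. Let
\[
h=\mu/2,\qquad \delta=\mu\nu e^{-1/\mu},\qquad H=w+u_+^2-u-h .
\]
Direct substitution gives, for $u\le U$,
\begin{equation}\label{H}
\bar u=u+h+H,\qquad \bar H=\bar u_+^2-(u+h)^2+u_-^2-\delta .
\end{equation}
If in addition $u,\bar u\ge0$, this reads
\begin{equation}\label{Hpar}
\bar H=(2u+\mu+H)H-\delta .
\end{equation}
So for $\nu=0$ the parabola $H=0$ is an exact canard of the parabolic piece. Orbits are pushed off it by the term $u_-^2$, which comes from the flat piece.

We shall see that they leave the canard near $(u_e,w_e)$, where $u_e=e/2$ and $w_e=u_e-u_e^2=-0.488\ldots$. The standing assumption $e-2<\alpha<e$ means that $\alpha/2<u_e<U$. We also use the constants
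\[
a=u_e-\tfrac12,\qquad b=\tfrac12-w_e,\qquad \ell=\log 2b,\qquad
\kappa=\frac{a+b}{b}=\frac{e^2}{e^2-2e+2}.
\]
Since $e$ is transcendental, $\kappa$ is irrational.

Outside the Appendix, $\mu$ is sufficiently small. The constants in $O(\cdot)$ may depend on $\alpha$, on a fixed compact set of initial states, and on the fixed number $\eta$ introduced below.

\subsection{Slow recovery and fast jumps}\label{slowfast}

A \emph{crossing} is an index $m$ with $u_m<0\le u_{m+1}$. Its \emph{phase} is $\theta=u_m/(u_m-u_{m+1})\in(0,1]$, and its \emph{time} is $t=m+\theta$. It is \emph{regular} if $u_{m-2},u_{m-1}\in[-2\mu,0)$. A \emph{cycle} runs from one crossing to the next, and its phase is that of the opening crossing. We regard phases as points of the circle $\mathbb R/\mathbb Z$.

For $u<0$ the map is affine, with multipliers $\rho=(1+\sqrt{1-4\mu})/2$ and $1-\rho$. Let $(u_0,w_0)$ lie in a fixed compact set of hyperpolarized states. Until $u$ has become nonnegative,
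\[
u_*-u_n=\frac{Z\rho^n}{2\rho-1}+O\big((2\mu)^n\big),\qquad Z=u_*-w_0-(1-\rho)(u_*-u_0).
\]
Since $u_{n+1}=w_n$ and $w$ moves by $O(\mu)$ per step, this takes at least a constant times $1/\mu$ steps. The remainder is then negligible, and the last steps have length $h+O(\mu^2)$. Hence the first crossing is regular. As $2(2\rho-1)u_*=1-\frac52\mu+O(\mu^2)$, its time is
\begin{equation}\label{flat}
t=\frac{\log 2Z}{|\log\rho|}+\frac52+O(\mu),\qquad\text{where}\quad \frac1{|\log\rho|}=\frac1\mu-\frac32+O(\mu).
\end{equation}

Next we freeze $w=w_e$. The fast map has the fixed point $u_e$, with multiplier $e$. Analytic linearization at this point, followed by forward iteration, defines two functions on $\mathbb R$ by
\[
\Psi_\pm(s+1)=g(\Psi_\pm(s),w_e),\qquad \Psi_\pm(s)=u_e\pm e^s+O(e^{2s})\quad(s\to-\infty).
\]
Any point below $u_e$, including $\alpha/2$, lands on $w_e$ after finitely many steps. Thus $\Psi_\pm(s)=w_e$ for large $s$. Since $u_e-w_e=a+b$, the expression
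\[
Q_\pm(\tau)=\sum_{k<n}\big(u_e-\Psi_\pm(k-\tau)\big)-(a+b)(n-\tau)
\]
does not depend on the large integer $n$, and it has period $1$. Put
\[
q_\pm=\tfrac32(1-\ell)-\big(Q_\pm+\tfrac34\big)/b .
\]
Wherever the terms are differentiable,
\begin{equation}\label{qprime}
\kappa+q_\pm'(\tau)=-\frac1b\sum_{k\in\mathbb Z}\Psi_\pm'(k-\tau).
\end{equation}

Let $s_+$ be the first point where $\Psi_+=U$. The function $\Psi_+$ is analytic with $\Psi_+'>0$ on $(-\infty,s_++1]$, and is constant on each interval $[s_++k,s_++k+1)$, $k\ge1$. So $q_+$ is smooth off $\Delta=\mathbb Z-s_+$, and $\kappa+q_+'$ is negative and bounded away from zero there.

Let $s_-$ be the zero of $\Psi_-$. We have $\Psi_-'<0$ for $s<s_-+1$, and $\Psi_-=w_e$ afterwards. The derivative $\Psi_-'$ is Lipschitz, and $\Psi_-''$ has exactly one jump, at $s_-+1$. Hence $q_-'$ is Lipschitz and $q_-$ is not constant.

We claim that $1+q_-'>0$. By (\ref{qprime}) this means $\sum_k|\Psi_-'(k-\tau)|>a=0.859\ldots$. Take $s\in\mathbb Z-\tau$ in $(s_--1,s_-]$, and put $v_k=\Psi_-(s-k)$, $z_k=u_e-v_k$. Then $0\le v_0<0.7$, $0.69<v_1<1.1$, and $u_e+v_k>2.44$ for $k\ge2$. The chain rule and the relation $z_{k-1}=(u_e+v_k)z_k$ give
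\[
\frac{|\Psi_-'(s)|}{z_0}=\prod_{k\ge1}\Big(1-\frac{z_k}{u_e+v_k}\Big)
\ge1-\frac{0.67}{2.04}-\frac{0.67}{2.44\cdot1.44}>0.47 .
\]
The three terms at $s+1$, $s$ and $s-1$ therefore add up to
\[
|\Psi_-'(s)|\Big(2v_0+1+\frac1{2v_1}\Big)\ge0.47\,(1.359-v_0)(2v_0+1.45)>0.88 .
\]
By concavity, the last inequality needs checking only at $v_0=0$ and $v_0=0.7$. We have proved the following.

\begin{lemma}\label{jumps}
The map $\tau\mapsto\tau+q_-(\tau)$ defines an orientation-preserving circle diffeomorphism with Lipschitz derivative, and $q_-$ is not constant. The function $F(\tau)=\kappa\tau+q_+(\tau)$ satisfies $F(\tau+1)=F(\tau)+\kappa$. It extends from each component of $\mathbb R\setminus\Delta$ to a $C^1$ function on the closure, with $F'<0$.
\end{lemma}

\subsection{Passage along the canard}

Consider a regular crossing with phase $\theta$, and shift time so that $m=0$. The outcome of the cycle is governed by
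\begin{equation}\label{A}
A(\theta)=\frac{\mu^\theta(\theta^2+\mu)}{4\,\Gamma(2-\theta)},\qquad B=A(\theta)-\nu .
\end{equation}
As $\mu\to0$,
\begin{equation}\label{range}
\inf A\sim A(1)\sim\mu/4,\qquad \sup A\sim A(2/L)\sim(eL)^{-2}.
\end{equation}
For the infimum, note that $\Gamma(2-\theta)\le1$, that $\mu^\theta\to1$ on $(0,\mu^{1/4}]$, and that $\mu^\theta\theta^2\ge\mu$ on $[\mu^{1/4},1]$ by log-concavity. For the supremum, $\mu^\theta\theta^2$ is largest at $\theta=2/L$, and $A\le e^{-\sqrt L}$ for $\theta\ge L^{-1/2}$.

Fix $\eta>0$ and assume that
\begin{equation}\label{good}
|B|\ge\eta\,\big(A(\theta)+|\nu|\big).
\end{equation}
Let $\pm$ be the sign of $B$, and put
\begin{equation}\label{d}
d=\log\frac{e-1}{|B|\sqrt{2\pi e\mu}},\qquad \tau=t+\frac e\mu+d .
\end{equation}
At present $t=\theta$. By (\ref{range}) and (\ref{good}), $d=O(L)$.

\emph{Entry.} By (\ref{H}), $H_n=-\mu u_{n-1}-h^2-\delta=O(\mu^2)$ for $n=-1,0$. Hence $u_0=-\theta h(1+O(\mu))$, $u_{-1}=-(1+\theta)h+O(\mu^2)$ and $H_0=(1+2\theta)h^2+O(\mu^3)$. One more step gives
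\begin{equation}\label{H1}
H_1=u_0^2+H_0(2u_0+\mu+H_0)-\delta=h^2(\theta^2+\mu)\big(1+O(\sqrt\mu)\big),
\end{equation}
where we used $2\mu\theta\le\sqrt\mu\,(\theta^2+\mu)$.

\emph{Linear stage.} Fix $\gamma\in(e,\min(3,2U))$. Let $n_1$ be the first $n$ with $\sum_{k=0}^n|H_k|>\mu^{7/4}$, or $\lfloor\gamma/\mu\rfloor$ if that is smaller. Then
\begin{equation}\label{un}
u_n=h(n-\theta)+O(\mu^{7/4})\in[0,U),\qquad 1\le n\le n_1 .
\end{equation}
For $1\le n<n_1$ the factor in (\ref{Hpar}) is $\mu(n+1-\theta)(1+O(\mu^{3/4}/n))$. Put
\[
G_n=\mu^{n-\theta}\,\Gamma(n+1-\theta),\qquad\text{so that}\quad G_{n+1}/G_n=\mu(n+1-\theta).
\]
The relative errors of the factors sum to $O(\mu^{3/4}L)$. Solving (\ref{Hpar}), we find for $1\le n\le n_1$
\begin{equation}\label{sol}
H_n=\frac{G_n}{G_1}H_1\big(1+O(\sqrt\mu)\big)-\delta\sum_{j=2}^n\frac{G_n}{G_j}\big(1+O(\sqrt\mu)\big).
\end{equation}

For $j\le n\le\lceil2/\mu\rceil$ we have $G_n/G_j=O(2^{1/\mu})$, so the second term is exponentially small. The sequence $G_n/G_1$ is log-convex, and it is $O(\mu)$ both at $n=2$ and at $n=\lceil2/\mu\rceil$. Thus the $|H_n|$ sum to $O(\mu^2)$ over this range, and $n_1>\lceil2/\mu\rceil$.

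The function $\mu^{-s}/\Gamma(s+1)$, $s\ge0$, is unimodal with maximum $O(\sqrt\mu\,e^{1/\mu})$. Its values at the integers sum to $e^{1/\mu}$, and shifting the lattice changes the sum by at most a constant times the maximum. The terms with $s\ge2/\mu$ make up an exponentially small fraction. Therefore
\[
\sum_{j=2}^n1/G_j=e^{1/\mu}\big(1+O(\sqrt\mu)\big),\qquad n\ge2/\mu .
\]
By (\ref{H1}), $H_1/G_1=\mu A(\theta)(1+O(\sqrt\mu))$. With (\ref{good}), formula (\ref{sol}) becomes
\[
H_n=\mu BG_n\big(1+O(\sqrt\mu)\big),\qquad 2/\mu\le n\le n_1 .
\]
In this range $2\le G_{n+1}/G_n\le4$. For $n=e/\mu+O(L)$, Stirling's formula gives
\[
G_n=\sqrt{2\pi e/\mu}\;e^{\,n-\theta-e/\mu}\big(1+O(\mu L^2)\big).
\]
It follows that $n_1=e/\mu+O(L)$, that $|H_{n_1}|$ is of exact order $\mu^{7/4}$, and that at $n=n_1$
\begin{equation}\label{exit}
H_n=\pm(e-1)\,e^{\,n-\tau}\big(1+O(\sqrt\mu)\big).
\end{equation}

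\emph{Departure.} Let $n_2$ be the first $n>n_1$ with $|H_n|\ge\sqrt\mu$. By induction on $n\in[n_1,n_2)$, the factor in (\ref{Hpar}) is $e+O(\mu L+|H_n|)$, the quantity $|H_n|$ at least doubles at each step, and $n-n_1=O(L)$. Hence (\ref{exit}) persists up to $n_2$. Summing the first equation of (\ref{H}), we obtain
\begin{equation}\label{match}
u_n=u_e\pm e^{n-\tau}+O(\mu L)=\Psi_\pm(n-\tau)+O(\mu L),\qquad n_1\le n\le n_2 .
\end{equation}
Also, (\ref{un}) and the definition of $H$ give
\begin{equation}\label{w1}
w_{n_1}=w_e+\mu\big[\tfrac12-a(n_1-\tau+d)\big]+O(\mu^{7/4}).
\end{equation}

\subsection{Return map and the window of sporadic spiking}

Let $n_3=\lceil\tau\rceil+C_0$, where the integer $C_0$ is such that $\Psi_\pm(s)=w_e$ for $s\ge C_0-1$. Since $n_3-n_1=O(L)$, we have $w_n=w_e+O(\mu L)$ on $[n_1,n_3]$. At a step where neither orbit is reset, the difference $E_n=u_n-\Psi_\pm(n-\tau)$ obeys
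\[
|E_{n+1}|\le\big(e+O(e^{n-\tau})+|E_n|\big)|E_n|+O(\mu L).
\]
Starting from (\ref{match}), induction gives
\begin{equation}\label{E}
E_n=O(\mu L\,e^{n-n_2})=O(\sqrt\mu\,L),\qquad n_2\le n\le n_3,
\end{equation}
for as long as resets of the two orbits, if any, are simultaneous.

If $B<0$ there is no reset. If $B>0$, the orbit exceeds $U$ at time $\tau+O(1)$. It is then reset at once, or it moves to $w+U^2$ and is reset at the next step, because $w$ has decreased. From $\alpha/2$ it falls to a neighborhood of $w_e$ in a bounded number of steps. If moreover ${\rm dist}(\tau,\Delta)\ge\eta$, the first values above $U$ of both orbits occur at the same step and are bounded away from $U$ and from $w_e+U^2$. The resets are then simultaneous. In all cases the orbit arrives near $(w_e,w_e)$, so the next crossing is regular by Section~\ref{slowfast}.

Suppose that (\ref{E}) holds up to $n_3$. Add to (\ref{w1}) the $O(L)$ increments
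\[
w_{k+1}-w_k=\mu\big[u_e-\Psi_\pm(k-\tau)-a+O(\sqrt\mu\,L)\big].
\]
The terms of $Q_\pm$ with $k<n_1$ sum to $O(\mu^{7/4})$, so $w_{n_3}=w_e+\mu W$ with
\[
W=\tfrac12+b(n_3-\tau)-ad+Q_\pm(\tau)+O(\mu^{1/3}).
\]
At this point $Z=b-\mu(W+\frac14+b)+O(\mu^2L)$. By (\ref{flat}), the next crossing time is
\[
n_3+\ell/\mu+\tfrac32(1-\ell)-\big(W+\tfrac14\big)/b+O(\mu L^2).
\]
Substituting $W$ yields the return map.

\begin{proposition}\label{return}
Let a regular crossing at time $t$ satisfy (\ref{good}), and define $d,\tau$ by (\ref{d}). Then the next crossing exists and is regular. The cycle has no spike if $B<0$. It has exactly one spike, at time $\tau+O(1)$, if $B>0$. The next crossing time is
\begin{equation}\label{ret}
\bar t=t+\frac{e+\ell}{\mu}+\kappa d+q_\pm(\tau)+O(\mu^{1/3}),
\end{equation}
provided, in the case $B>0$, that ${\rm dist}(\tau,\Delta)\ge\eta$.
\end{proposition}

If $\nu$ lies outside the range (\ref{range}) by a fixed factor, then (\ref{good}) holds for every phase with a fixed $\eta$, and the proposition can be iterated forever. If $\nu$ lies inside it by a fixed factor, the phases $2/L$ and $1$ satisfy (\ref{good}) with opposite signs of $B$. Both phases occur in any fixed disc of hyperpolarized states. Indeed, the first crossing time is continuous on the disc, and by (\ref{flat}) it varies by an amount of order $1/\mu$. This proves our first theorem.

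\begin{theorem}\label{window}
Let $e-2<\alpha<e$ and $0<\varepsilon<1$. Let $\mathcal K$ be a compact set of hyperpolarized states with nonempty interior. For all sufficiently small $\mu$, with $\sigma$ given by (\ref{sigma}):
\begin{itemize}
\item[(a)] if $-1\le\nu\le(1-\varepsilon)\mu/4$, every orbit from $\mathcal K$ makes infinitely many cycles and fires once in each;
\item[(b)] if $(1+\varepsilon)(eL)^{-2}\le\nu\le1$, every orbit from $\mathcal K$ makes infinitely many cycles and never fires;
\item[(c)] if $(1+\varepsilon)\mu/4\le\nu\le(1-\varepsilon)(eL)^{-2}$, some orbits from $\mathcal K$ fire in their first cycle and others do not.
\end{itemize}
\end{theorem}

\section{Spike statistics without noise}

For $\nu>0$ put
\[
d_*=\log\frac{e-1}{\nu\sqrt{2\pi e\mu}},\qquad \Phi=\frac e\mu+d_*,\qquad \Omega=\frac{e+\ell}{\mu}+\kappa d_* .
\]
We let $\mu\to0$ along a sequence on which
\begin{equation}\label{regime}
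\frac{\log\nu}{\log\mu}\to p\in(0,1),\qquad (\Phi,\Omega)\to(\varphi,\omega)\pmod 1 .
\end{equation}
Given the first condition, the second holds along a subsequence. Every triple $(p,\varphi,\omega)$ can be realized. Indeed, the line $(s,\kappa s)$ is dense in the torus, so it suffices to change $\log\nu$ from $-pL$ by at most $\sqrt L$.

The initial state is random, with a fixed density whose support is a compact set of hyperpolarized states. There is no other randomness. Let $\theta_j$ be the phase of cycle $j\ge0$, and $X_j$ the number of spikes in it. If that cycle does not exist they may be defined arbitrarily; we shall see that this event has vanishing probability for each $j$.

The limit is described by the arcs $I=(0,p)$ and $J=[p,1]$, and by the circle diffeomorphism
\begin{equation}\label{T}
T(\theta)=\theta+\omega+q_-(\theta+\varphi)\pmod1 .
\end{equation}
Note that $q_-$ does not depend on $\alpha$.

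\subsection{Loss of the phase in a spike}

Fix a small $\eta>0$. On $[\eta,p-\eta]$ we have $\nu/A=O(\mu^{\eta/2})$, and on $[p+\eta,1]$ we have $A/\nu=O(\mu^{\eta/2})$. So (\ref{good}) holds on both intervals, and the cycle fires on the first and is silent on the second. Up to $O(\mu^{\eta/2})$,
\begin{equation}\label{dtwo}
d=(\theta+\tfrac12)L+\chi(\theta)\ \text{ on }[\eta,p-\eta],\qquad d=d_*\ \text{ on }[p+\eta,1],
\end{equation}
where $\chi(\theta)=\log\big[4(e-1)\Gamma(2-\theta)/(\theta^2\sqrt{2\pi e})\big]$. Put
\[
\tau_\mu(\theta)=\theta+e/\mu+(\theta+\tfrac12)L+\chi(\theta).
\]
Dropping the errors in (\ref{ret}) gives the circle map
\[
R_\mu(\theta)=\begin{cases}
(e+\ell-\kappa e)/\mu+(1-\kappa)\theta+F(\tau_\mu(\theta)),&\theta\in I,\\
\theta+\Omega+q_-(\theta+\Phi),&\theta\in J.
\end{cases}
\]
Thus a spike stretches the phase by a factor of order $L$, while a silent cycle has bounded derivative.

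Let $P_\mu$ be the push-forward by $R_\mu$. It does not increase the total variation norm of measures. Identifying densities with measures, we claim that in this norm
\begin{equation}\label{strong}
P_\mu f\to Pf:=\Big(\int_If\Big)\cdot1+T_*(f1_J)\qquad\text{for every }f\in L^1 .
\end{equation}

On $J$, the map $R_\mu$ is the fixed diffeomorphism of Lemma~\ref{jumps}, composed on both sides with convergent rotations. So the claim for $f1_J$ follows from the continuity of translations in $L^1$.

On $I$, by linearity and density, it suffices to treat the indicator of a compact subinterval. There $\tau_\mu'=L+O(1)$. Fix an integer $M$ and a point $\tau_0\in\Delta$. Cut the subinterval into blocks, each mapped by $\tau_\mu$ onto an interval of length $M$ with ends in $\Delta$. The part left over has length $O(M/L)$.

On a block with left end $\theta'$, use the coordinate $s=\tau_\mu(\theta)-\tau_\mu(\theta')\in(0,M)$. Normalized length on the block has density $(1+O(1/L))/M$ in $s$, and
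\[
R_\mu={\rm const}+F(\tau_0+s)+r(s),\qquad \|r\|_{C^1}=O(M/L).
\]
Let $\zeta$ be the density of $F(\tau_0+s)\bmod1$ for $s$ uniform on $(0,1)$. On each unit interval $F'$ is continuous and bounded away from zero, so removing $r$ changes the image density by $o(1)$ in $L^1$. Hence, uniformly over the blocks, the image of normalized length is within $o(1)$ of a translate of
\[
\zeta_M=\frac1M\sum_{k=0}^{M-1}\zeta(\,\cdot-k\kappa).
\]
Since $\kappa$ is irrational, the mean ergodic theorem gives $\zeta_M\to1$ in $L^1$. Letting first $\mu\to0$ and then $M\to\infty$ proves (\ref{strong}).

Now put $\vartheta_0=\log(2Z)/|\log\rho|+\frac52\bmod1$, with $Z$ computed from the initial state, and $\vartheta_{j+1}=R_\mu\vartheta_j$. The quantity $Z$ is an affine function of $(u_0,w_0)$ that tends to $\frac12-w_0$. So the density of $\log2Z$ converges in $L^1$. Multiplication by a factor tending to infinity, followed by reduction modulo $1$, makes any fixed density uniform in the limit: this is clear for step functions and follows in general by approximation. Thus the law $f_\mu$ of $\vartheta_0$ tends to the uniform law in total variation.

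For bounded measurable $\psi_0,\dots,\psi_n$, the expectation of $\prod_j\psi_j(\vartheta_j)$ is the total mass of
\[
\psi_nP_\mu\big(\psi_{n-1}\cdots P_\mu(\psi_0f_\mu)\big).
\]
By (\ref{strong}) and $\|P_\mu\|\le1$, it tends to the same expression with $P$ and $1$ in place of $P_\mu$ and $f_\mu$. Likewise, the law of each $\vartheta_j$ converges in total variation to the density $P^j1$.

It remains to compare $\vartheta_j$ with the true phase. Call a point \emph{bad} if it lies within $2\eta$ of $0$ or $p$ on the circle, or if it lies in $I$ and ${\rm dist}(\tau_\mu(\theta),\Delta)<2\eta$. The bad set has length at most $12\eta+o(1)$. For fixed $n$, the probability that one of $\vartheta_0,\dots,\vartheta_n$ is bad therefore has an upper limit, as $\mu\to0$, that tends to zero with $\eta$.

Suppose none of them is bad. On the $\eta/(2L)$-neighborhood of each, $R_\mu$ has Lipschitz constant $O(L)$. By (\ref{flat}), (\ref{dtwo}) and Proposition~\ref{return}, induction on $j\le n$ shows that crossing $j$ exists and is regular, that
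\[
\theta_j-\vartheta_j=O(L^j\mu^{\eta/2}),
\]
and that $X_j=1_I(\vartheta_j)$. Letting $\eta\to0$ gives the main result.

\begin{theorem}\label{renewal}
Let $e-2<\alpha<e$, let $\mu\to0$ as in (\ref{sigma}) and (\ref{regime}), and let the initial state have a fixed density with compact hyperpolarized support. Then the finite-dimensional distributions of $(\theta_j,X_j)_{j\ge0}$ converge to those of $(\Theta_j,1_I(\Theta_j))_{j\ge0}$. Here $\Theta_0$ is uniform, $\Theta_{j+1}=T\Theta_j$ if $\Theta_j\in J$, and $\Theta_{j+1}$ is uniform and independent of the past if $\Theta_j\in I$.

In particular, the firing cycles converge in law to a possibly terminating renewal process. A gap of $k$ cycles has probability
\[
\pi_k={\rm Leb}\{\theta:\ T^j\theta\in J\text{ for }0\le j<k-1,\ \ T^{k-1}\theta\in I\},
\]
so that $\pi_1=p$. The probability of termination at each renewal is $\pi_\infty=1-\sum_{k\ge1}\pi_k$.
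\end{theorem}

\subsection{Histograms and termination of firing}

We use two classical facts~\cite{KH}. An orientation-preserving circle diffeomorphism with Lipschitz derivative and irrational rotation number has all forward orbits dense (Denjoy). If the rotation number is rational, all periodic orbits have the same period and every orbit tends to one of them (Poincar\'e). By Lemma~\ref{jumps}, an orbit of $T$ that stays in $J$ forever therefore tends to a periodic orbit contained in $J$.

\emph{Sustained firing.} Suppose that $J$ contains no periodic orbit. Then the open sets $T^{-k}I$, $k\ge0$, cover the circle, and finitely many of them suffice. So $\pi_\infty=0$, and $\pi_k=0$ for large $k$. By Theorem~\ref{renewal}, any fixed number of successive gaps converge in law to independent variables with law $(\pi_k)$. The law of large numbers and a diagonal argument then give convergence of the frequencies over a slowly growing number of gaps.

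To convert gaps into times, note that (\ref{dtwo}) gives $d=d_*-(p-\theta)_+L+o(L)$. By Proposition~\ref{return}, a cycle lasts $\Omega+\kappa(d-d_*)+O(1)$ steps, and its spike, if any, comes $e/\mu+d+O(1)$ steps after its start. Hence the interval between successive spikes in cycles $i$ and $i+k$ is
\begin{equation}\label{isi}
k\Omega-L\big[(\kappa-1)(p-\theta_i)+(p-\theta_{i+k})+o(1)\big],
\end{equation}
where $o(1)$ tends to zero in probability for fixed $i$ and $k$. So the $k$-th hump lies near $k\Omega\approx3.40\,k/\mu$ and has width at most $(\kappa p+o(1))L$.

\emph{Terminating firing.} Suppose that all periodic orbits contained in $J$ are hyperbolic and avoid the ends of $J$, and that at least one is attracting. Their points form a compact discrete set, which is finite. Only the points of a repelling orbit tend to that orbit. So almost every orbit of $T$ that stays in $J$ tends to an attracting one, and $0<\pi_\infty\le1-p$.

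Choose a closed neighborhood $V\subset{\rm int}\,J$ of these attracting orbits, with $T(V)\subset{\rm int}\,V$. By Proposition~\ref{return}, for small $\mu$ a regular crossing with phase in $V$ opens a silent cycle, and is followed by a regular crossing with phase in $V$. The true orbit then never fires again.

Let $S$ be the total number of spikes of the true orbit. Theorem~\ref{renewal}, together with the regularity of crossings shown in its proof, gives for each $n$
\[
\liminf{\rm Prob}(S=j)\ge{\rm Prob}\Big(\sum_{i<n}1_I(\Theta_i)=j,\ \ \Theta_n\in{\rm int}\,V\Big).
\]
As $n\to\infty$, the right side tends to $\pi_\infty(1-\pi_\infty)^j$. These numbers sum to $1$ over $j\ge0$, so the lower bounds are in fact limits.

\emph{Both cases occur.} Fix $p$. The first hypothesis says that finitely many of the sets $T^{-k}I$ cover the circle, which is an open condition on $(\varphi,\omega)$. It holds whenever the rotation number is irrational, and this happens for some $\omega$.

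For the second hypothesis, recall that $q_-$ is not constant. Choose $\varphi$ so that $q_-'(\theta+\varphi)<0$ on an interval inside $(p,1)$. The values $\omega=-q_-(\theta+\varphi)$ taken there fill an interval. By Sard's theorem we can pick one for which $-\omega$ is a regular value of $q_-\bmod1$, different from $q_-(\varphi)$ and $q_-(p+\varphi)$ modulo $1$. All periodic points of $T$ are then hyperbolic fixed points away from the ends of $J$, and one of them is attracting and lies in $J$. This persists under small changes of $(\varphi,\omega)$. We summarize.

\begin{theorem}\label{hist}
Assume the hypotheses of Theorem~\ref{renewal}.
\begin{itemize}
\item[(a)] Suppose that $J$ contains no periodic orbit of $T$. Then $\pi_\infty=0$, only finitely many $\pi_k$ are nonzero, and the ISIs satisfy (\ref{isi}). There is a sequence $N(\mu)\to\infty$ such that the fraction of gaps equal to $k$, among the first $N(\mu)$ gaps of the orbit, tends to $\pi_k$ in probability.
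\item[(b)] Suppose that all periodic orbits of $T$ contained in $J$ are hyperbolic and avoid its ends, and that one is attracting. Then $0<\pi_\infty<1$, and the number $S$ of spikes over infinite time satisfies
\[
{\rm Prob}(S=j)\to\pi_\infty(1-\pi_\infty)^j,\qquad j=0,1,2,\dots
\]
\end{itemize}
For every $p\in(0,1)$, each of the two hypotheses holds on a nonempty open set of $(\varphi,\omega)$.
\end{theorem}

\section{Conclusion}

For small $\mu$, the decision to fire is made where the flat piece of the map meets the parabola. It depends on the fraction of a time step at which the orbit passes that point. A silent cycle moves this phase by a circle diffeomorphism, while a spike erases it in the limit, because $\kappa$ is irrational. This is how the deterministic map produces a renewal process.

The results are asymptotic, and the large parameter behind the randomization is only $\log(1/\mu)$. Theorems~\ref{window} and~\ref{hist}(b) concern infinite time. In Theorem~\ref{hist}(a) we give no rate for $N(\mu)$ and make no claim about infinite-time averages at fixed $\mu$. Parameters that satisfy neither hypothesis of Theorem~\ref{hist} are covered by Theorem~\ref{renewal} only.

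\section{Appendix: The published example}

Figures 6 and 7(a) of~\cite{SR} illustrate sporadic spiking at $\alpha=1.25$, $\sigma=-0.13$, $\mu=0.02$. These values give exactly $\nu=0$ in (\ref{sigma}). Since Theorem~\ref{window}(a) is asymptotic, we treat them directly. Here $h=0.01$, $U=1.625$, $u_*=0.495$ and $\delta=0$. Formula (\ref{H}) gives three rules for $u\le U$:
\begin{itemize}
\item[(i)] if $u<-h/2$, then $\bar H>0$;
\item[(ii)] if $H>0$, then $\bar H>0$;
\item[(iii)] if $H\le0$ and $u\ge0$, then $\bar H\le0$.
\end{itemize}
For (ii), use (i) when $u<-h/2$, and $\bar u>u+h>0$ otherwise.

Consider an orbit that stays in $x\ge-3$. Call an index $i\ge2$ a \emph{start} if $u_i<0<H_{i+1}$. By (ii), from time $i+1$ the variable $u$ increases until it is reset. We show that the reset leads to a new start.

Let $m\ge i$ be the next crossing. Whenever $k\ge1$ and $u_k<0$, formula (\ref{H}) gives $H_k\le\mu(u_{k-1})_-\le0.0275$. Hence $u_{m-1}\ge-0.075$ and $H_m\le0.0015$. It follows that $|u_m|,u_{m+1}\le0.012$ and $0<H_{m+1}<0.001$.

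Count steps $j$ from $m+1$. While the sum of the $H_j$ is below $0.005$, the factor in (\ref{Hpar}) is at most $0.02(j+3)$. So
\[
H_j\le0.001\,c_j,\qquad c_j=0.02^{\,j}(j+2)!/2 .
\]
The sequence $c_j$ is log-convex, with $c_1=0.06$, $c_2=0.0048$ and $c_{110}<10^{-4}$. Thus $\sum_{j\le110}c_j<2$, and the bound holds up to $j=110$. There $1.1\le u\le1.12$, so $w=u-u^2+h+H<-0.09$.

The variable $w$ then decreases through the reset to $u=0.625$ and the step after it. Later it gains at most $h$ per step while $u\ge-h/2$. Until $u$ drops below $-h/2$, its values after $0.625$ therefore decrease, and are less than $0.301$, $0.001$ and $-0.07$ in turn. By (i), a new start occurs.

Finally, suppose that $x_{n+1}<x_n\le0$ for some $n\ge2$, so that $H_n<0$. If $H$ stays nonpositive at all points before $u$ next exceeds $U$, then $w\le U-(U-h)^2$ at the last of them. The excursion into $x>0$ then has height at most $2Uh<0.04$. Otherwise $H$ changes sign first, and by (iii) this is a start. We conclude as follows.

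\begin{proposition}
Let $\alpha=1.25$, $\sigma=-0.13$, $\mu=0.02$, and let an orbit stay in $x\ge-3$. Suppose that $x_{n+1}<x_n\le0$ for some $n\ge2$, and that the next excursion into $x>0$ exceeds the level $0.04$. Then the orbit fires infinitely often, and from that excursion on every local maximum of $x$ is followed by a reset.
\end{proposition}

So exact orbits in $x\ge-3$ do not switch repeatedly from subthreshold oscillations to full-size spikes at these values. Round-off is the likely source of the alternation reported in~\cite{SR}, since $e^{-1/\mu}\approx2\cdot10^{-22}$ is far below double precision. For small $\mu$, Theorem~\ref{renewal} shows that the phenomenon described there does occur, at slightly smaller $\sigma$.

\end{document}
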